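# Monotone Scale-Free Algorithms for Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm is monotone if adding a vector to a past loss never moves its decision in the direction that this vector penalizes. It is scale-free if its decisions do not depend on the unit in which losses are measured. Either property is compatible with $O(\sqrt T)$ regret. We show that together they force almost linear regret, and we determine the rate. For decision sets and losses in a Euclidean unit ball of arbitrary dimension, the optimal worst-case regret is $(\pi+o(1))T/\ln T$. Over all norms and all sets that admit a $1$-strongly convex function of range $S$, it is $\Theta(T\sqrt{S/\ln T})$. One any-time algorithm, which uses neither a norm nor a regularizer, attains both rates.

## 1 Introduction

In Online Linear Optimization (OLO), a learner picks points $w_1,w_2,\dots$ in a convex set $K$ and pays $\langle\ell_t,w_t\rangle$ for a loss vector $\ell_t$ revealed after each choice. The standard method is Follow The Regularized Leader (FTRL), whose learning rate is classically set from a bound on the losses. Orabona and Pál [16] removed the need for this bound. Their algorithms AdaFTRL and SOLO FTRL are **scale-free**: rescaling all losses leaves every decision unchanged. On bounded sets, they match the regret bound of tuned FTRL up to a constant factor.

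One property of FTRL is lost along the way. Run SOLO FTRL on $K=[-2,2]$ with the regularizer $w^2/2$. Its third decision is
$$w_3=-\frac{\ell_1+\ell_2}{\sqrt{\ell_1^2+\ell_2^2}}.$$
The losses $(1,1)$ give $w_3\approx-1.41$, and the losses $(1,7)$ give $w_3\approx-1.13$. Stronger evidence against large decisions has made the decision larger.

FTRL with a preset learning rate never does this. It is **monotone**: if two histories $\ell,\ell'$ differ only in round $s<t$, then
$$\langle \ell'_s-\ell_s,\;w_t(\ell')-w_t(\ell)\rangle\le0. \tag{1}$$
In particular, learning from a loss vector cannot make a later decision worse on that vector. Condition (1) is also the weak monotonicity of mechanism design [4, 18]. If $\ell_s$ is reported by someone who bears the cost $\langle\ell_s,w_t\rangle$, then (1) is necessary for any payment scheme to make honest reporting optimal.

We ask whether a better design could keep both properties. Table 1 summarizes the answer.

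| Algorithm | Monotone | Scale-free | Euclidean norm | Any norm |
|---|---|---|---|---|
| FTRL with preset rate [19] | Yes | No | $O(\sqrt T)$ | $O(\sqrt{ST})$ |
| AdaFTRL, SOLO FTRL [16] | No | Yes | $O(\sqrt T)$ | $O(\sqrt{ST})$ |
| Follow The Leader (FTL) | Yes | Yes | $\Theta(T)$ | $\Theta(T\sqrt S)$ |
| Harmonic FTL **[this paper]** | Yes | Yes | $(\pi+o(1))T/\ln T$ | $O(T\sqrt{S/\ln T})$ |
| Lower bound **[this paper]** | Yes | Yes | $(\pi-o(1))T/\ln T$ | $\Omega(T\sqrt{S/\ln T})$ |

*Table 1. Worst-case regret in arbitrary dimension, for losses of dual norm at most one. In the Euclidean column, $K$ lies in the unit ball. In the last column, $K$ admits a $1$-strongly convex function with values in $[0,S]$.*

To our knowledge, this question has not been studied. Later work on unknown scales gives further algorithms [11, 15] and impossibility results for unbounded comparators [5, 15]. Our obstruction occurs on bounded sets. In truthful bandits and incentive-compatible prediction [1, 10], the strategic parties are the arms or experts, whereas (1) concerns the whole loss vector of a round.

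We prove matching upper and lower bounds. In Section 3 we give an algorithm that averages past leaders with harmonic weights. Its analysis rests on Hilbert's inequality, which supplies the constant $\pi$. In Section 4 we show that no monotone algorithm that adapts to the scale does better. Thus average regret $\epsilon$ in the Euclidean case takes $\exp((\pi+o(1))/\epsilon)$ rounds with both properties, and $O(1/\epsilon^2)$ rounds with either one. Section 5 adds a lower bound with an explicit dependence on the dimension.

## 2 Notation and Preliminaries

Throughout, $K$ is a non-empty compact convex subset of a finite-dimensional normed space $V$, and $\|\cdot\|_*$ is the dual norm. An algorithm is a sequence of maps $w_t:(V^*)^{t-1}\to K$. We assume no continuity of these maps. A randomized algorithm is identified with its expected decisions. The regret is
$$\operatorname{Regret}_T=\max_{u\in K}\sum_{t=1}^T\langle\ell_t,w_t-u\rangle .$$
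The algorithm is scale-free if $w_t(\lambda\ell)=w_t(\ell)$ for all $\lambda>0$, and monotone if it satisfies (1).

**Monotone Algorithms.** We use three elementary facts.

**Proposition 1 (Monotonicity).**

1. *Suppose $\ell'_s=\ell_s+\gamma_sy$ for all $s<t$, where $\gamma_s\ge0$ and $y\in V^*$. Then every monotone algorithm satisfies $\langle y,w_t(\ell')\rangle\le\langle y,w_t(\ell)\rangle$.*
2. *Any rule $w_t\in\arg\min_{w\in K}\big(\sum_{s<t}\gamma_{t,s}\langle\ell_s,w\rangle+R_t(w)\big)$ is monotone, provided $\gamma_{t,s}>0$ and $R_t$ do not depend on the losses. The same holds if the rule ignores a fixed set of rounds.*
3. *Fixed convex combinations of monotone rules are monotone.*

*Proof.* For Part 1, change one round at a time. For Part 2, add the optimality inequalities of the two minimizers. Part 3 holds because (1) is linear in the decisions. ∎

**Voting Rules.** Let $\Delta=\{y\in\mathbb R^2:y_1\ge0,\ y_1+|y_2|\le1\}$ and $x(\theta)=(\cos\theta,\sin\theta)$. A voting rule $F=(F_1,F_2)$ maps $n$ angles, one per voter and taken modulo $2\pi$, to a point of the triangle $\Delta$. It is *strategy-proof* if, for all profiles, voters $s$ and angles $\theta_s'$,
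$$\langle x(\theta_s),F(\theta_1,\dots,\theta_s,\dots,\theta_n)\rangle\ge\langle x(\theta_s),F(\theta_1,\dots,\theta'_s,\dots,\theta_n)\rangle .$$

Hylland's theorem [7, 12] says that strategy-proof rules that respect unanimity are random dictatorships. We need only one consequence, namely that the shares which individual voters can secure add up to one. However, we need it under approximate unanimity. Appendix A gives a direct proof.

**Proposition 2 (Guaranteed Shares).** *Let $F$ be strategy-proof. Let $\alpha_s=F_1(\pi,\dots,\pi,0,\pi,\dots,\pi)$, with $0$ in position $s$, and let $\delta(\theta)=1-\langle x(\theta),F(\theta,\dots,\theta)\rangle$. Then*
$$\sum_{s=1}^n\alpha_s\ge1-\delta(0)-\delta(\pi/2)-\delta(3\pi/2).$$

## 3 Harmonic FTL

Fix a window length $M\ge1$ and define
$$k_n=\frac1n-\frac1{M+1}\quad(1\le n\le M),\qquad H=\sum_{n=1}^Mk_n=\sum_{m=1}^M\frac1{m+1}\ge\ln\Big(1+\frac M2\Big).$$
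With the convention $\ell_t=0$ for $t\le0$, Harmonic FTL computes
$$u_t=\arg\min_{u\in K}\sum_{n=1}^Mk_n\langle\ell_{t-n},u\rangle\qquad\text{and plays}\qquad w_t=\frac1H\sum_{n=1}^Mk_nu_{t-n}. \tag{2}$$
Ties are broken by any rule that depends only on the set of minimizers. The algorithm is scale-free, and it is monotone by Proposition 1. It solves one linear optimization problem per round.

**Theorem 1 (Regret Bound).** *For every $T$ and every loss sequence, Harmonic FTL satisfies the following.*

1. *If the norm is Euclidean and $K$ lies in a ball of radius $\rho$, then*
$$\operatorname{Regret}_T\le\frac{\pi\rho}{H}\sqrt{(T+2M)\sum_{t=1}^T\|\ell_t\|_*^2}.$$
2. *For any norm and any $f:K\to[0,S]$ that is $1$-strongly convex with respect to it,*
$$\operatorname{Regret}_T\le\sqrt{\frac{12S}{H}(T+2M)\sum_{t=1}^T\|\ell_t\|_*^2}.$$

The function $f$ appears only in the analysis. The closest precedent we know is the calibration algorithm of Fishelson, Golowich, Mohri and Schneider [9]. Building on [6, 17], it also averages leaders over many time scales and works for all norms at once.

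Since the regret is nearly linear, restarting at fixed times does not affect the leading constant. It also preserves both properties. The calculation is in Appendix B.

**Corollary 1 (Any-Time Regret Bound).** *Restart Harmonic FTL in each round $2^i$, $i\ge0$, with window $\lceil2^i/(i+1)\rceil$. Let $G=\max_{t\le T}\|\ell_t\|_*$. In the two cases of Theorem 1, the regret is at most*
$$(\pi+o(1))\frac{\rho\,GT}{\ln T}\qquad\text{and}\qquad(\sqrt{12}+o(1))\,GT\sqrt{\frac S{\ln T}},$$
*respectively. The $o(1)$ terms depend only on $T$.*

### 3.1 Proof of Regret Bound for Harmonic FTL

Set $\ell_t=0$ for $t>T$, so that (2) defines $u_t$ for every integer $t$. Let
$$d_t=\sum_{n=1}^Mk_n(u_{t-n}-u_{t+n}). \tag{3}$$
The first step is a variant of the be-the-leader argument [13].

**Lemma 1 (Past vs. Future Leaders).** $\operatorname{Regret}_T\le\frac1H\sum_{t=1}^T\langle\ell_t,d_t\rangle$.

*Proof.* For any $u\in K$, the definition of $u_s$ gives
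$$\sum_t\sum_nk_n\langle\ell_t,u_{t+n}\rangle=\sum_s\Big\langle\sum_nk_n\ell_{s-n},u_s\Big\rangle\le\sum_s\Big\langle\sum_nk_n\ell_{s-n},u\Big\rangle=H\sum_t\langle\ell_t,u\rangle .$$
Combine this with $H\langle\ell_t,w_t\rangle=\sum_nk_n\langle\ell_t,u_{t-n}\rangle$. ∎

The leaders may jump arbitrarily from round to round. The next lemma shows that $d_t$ is nevertheless much smaller than $H$ on average. Its first part is a form of Hilbert's inequality.

**Lemma 2 (Cancellation).** *Let $(u_t)_{t\in\mathbb Z}$ be any sequence in $K$ with period $P$, and define $d_t$ by (3). In the two cases of Theorem 1, respectively,*
$$\sum_{t=1}^P\|d_t\|^2\le\pi^2\rho^2P\qquad\text{and}\qquad\sum_{t=1}^P\|d_t\|^2\le12SHP.$$

*Proof.* In the Euclidean case, translate $K$ so that $\|u_t\|\le\rho$, which leaves $d_t$ unchanged. The map $u\mapsto d$ is a circular convolution whose Fourier multiplier has modulus
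$$2\left|\sum_{n=1}^M\Big(1-\frac n{M+1}\Big)\frac{\sin n\omega}n\right|.$$
The sum is a Fejér mean of the function $(\pi-\omega)/2$ on $(0,2\pi)$, so its absolute value is at most $\pi/2$. Parseval's identity gives the first bound.

For the second, let $a^\pm_{t,m}=\frac1m\sum_{n=1}^mu_{t\pm n}$. Since $k_n=\sum_{m=n}^M\frac1{m(m+1)}$, we have
$$d_t=\sum_{m=1}^M\frac{a^-_{t,m}-a^+_{t,m}}{m+1}.$$
Let $E_m$ and $\Phi_m$ be the averages over one period of $\|a^-_{t,m}-a^+_{t,m}\|^2$ and $f(a^+_{t,m})$. By Cauchy–Schwarz, it suffices to show that $\sum_{m\le M}E_m/(m+1)\le12S$.

By strong convexity and periodicity, the average of $f\big((a^-_{t,m}+a^+_{t,m})/2\big)$ is at most $\Phi_m-E_m/8$. The mean of $u$ over $[t-m,t+m]$ is a convex combination of this midpoint and a point of $K$, where the latter has weight at most $1/(m+1)$. The same is true of the mean over $[t-m,t+m+1]$. As $0\le f\le S$, both $\Phi_{2m+1}$ and $\Phi_{2m+2}$ are at most $\Phi_m-E_m/8+S/(m+1)$. Hence
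$$\frac18\sum_{m=1}^M\frac{E_m}{m+1}\le\sum_{m=1}^M\left(\frac{\Phi_m}{m+1}-\frac{\Phi_{2m+1}+\Phi_{2m+2}}{2m+2}+\frac S{(m+1)^2}\right).$$
Every $\Phi_j$ with $j\ge3$ has a non-positive total coefficient. The right-hand side is therefore at most $(\frac12+\frac13+\frac{\pi^2}6-1)S\le\frac32S$. ∎

*Proof of Theorem 1.* Extend $u_{1-M},\dots,u_{T+M}$ with period $P=T+2M$. This does not change $d_1,\dots,d_T$. Apply Lemma 1, Cauchy–Schwarz and Lemma 2. ∎

## 4 Lower Bound

Fix the horizon $T$, which the algorithm may know. We say that an algorithm has *guarantee* $B$ if
$$\operatorname{Regret}_T\le B\max_{t\le T}\|\ell_t\|_*\qquad\text{for all loss sequences.}$$
The best guarantee of a scale-free algorithm is its worst-case regret on losses of norm at most one. The lower bound needs only a guarantee, and not exact scale invariance.

**Theorem 2 (Lower Bound).** *Let $T\ge8$.*

1. *There is a polytope in a finite-dimensional Euclidean unit ball on which every guarantee of every monotone algorithm satisfies*
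$$B\ge\frac{\pi(T-1)}{(\sqrt{\ln T}+7)^2}.$$
2. *For every $S>0$, there is a polytope in a finite-dimensional normed space, admitting a $1$-strongly convex function with values in $[0,S]$, on which every guarantee of every monotone algorithm satisfies*
$$B\ge\frac{T-1}{10}\sqrt{\frac S{\ln T}}.$$

Together with Corollary 1, this proves the rates in Table 1.

The idea is to treat past rounds as voters. When their scales are far apart, a round cannot gain influence by doubling its loss vector, and monotonicity becomes strategy-proofness. By Proposition 2, each round then controls a share of later decisions, however small its loss vector is. The adversary uses negligible rewards to steer these shares to chosen vertices, and then penalizes those vertices at full scale.

### 4.1 Proof of the Lower Bound

Let $2\le p<\infty$ and $1/p+1/q=1$. Decisions are measured in $\|\cdot\|_q$ and losses in $\|\cdot\|_p$. Let $b=(b_0,\dots,b_{T-1})$ and $c=(c_0,\dots,c_{T-1})$ be non-negative sequences with
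$$\sum_{i=0}^nb_ic_{n-i}=1\quad(0\le n<T),\qquad b_{n-1}\le2b_n\quad(1\le n<T). \tag{4}$$

A *letter* is a positive integer, and a *word* is a tuple $v=(v_0,\dots,v_{T-1})$ of distinct letters. There is one coordinate for each letter $j$ and one for each word $v$. We write $e_j,e_v$ for the basis vectors and $w(j),w(v)$ for the coordinates of $w$. Define
$$z_v=e_v+\sum_{n=0}^{T-1}c_ne_{v_n},\qquad K_N=\operatorname{conv}\{z_v:\text{all letters of $v$ are at most }N\}.$$
The polytope $K_N$ lies in the finite-dimensional space indexed by these letters and words.

Suppose that for every $N\ge3T$, some monotone algorithm on $K_N$ has guarantee $B$. We show that
$$B\ge\frac{T-1}{\|b\|_p+4}. \tag{5}$$
The first step, proved in Appendix C, symmetrizes the algorithms and lets $N\to\infty$.

**Lemma 3 (Limit Algorithm).** *There are maps $w_1,\dots,w_T$ from histories of finitely supported loss vectors to non-negative vectors, indexed by all letters and words, such that:*

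- *(a) They are monotone and scale-free.*
- *(b) If $y$ is finitely supported and $\langle y,z_v\rangle\le\gamma$ for all words $v$, then $\langle y,w_t\rangle\le\gamma$.*
- *(c) For every word $v$, $\sum_{t=1}^T\langle\ell_t,w_t-z_v\rangle\le B\max_t\|\ell_t\|_p$.*
- *(d) On a history $(y_1e_v,\dots,y_{t-1}e_v)$, we have $w_t(j)=0$ for every letter $j$ not in $v$. Moreover, $w_t(v)=\varphi_t(y_1,\dots,y_{t-1})$ for a function $\varphi_t$ that does not depend on $v$.*

The function $\varphi_t$ takes values in $[0,1]$, is non-increasing in each argument, and is invariant under positive scaling. For $s<t$, define the share of round $s$ in decision $t$ as
$$\alpha_{t,s}=\inf_{\Lambda>0}\ \sup_{\tau>0}\ \varphi_t(\underbrace{\tau,\dots,\tau}_{s-1},-1,\underbrace{\Lambda,\dots,\Lambda}_{t-1-s}).$$
The next two lemmas, proved in Appendix D, bound the total share from both sides.

**Lemma 4 (Shares Are Large).** $\sum_{s<t\le T}\alpha_{t,s}\ge T-1-4B$.

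**Lemma 5 (Shares Cause Regret).** $\sum_{s<t\le T}\alpha_{t,s}\le B\|b\|_p$.

*Proof of Theorem 2.* The two lemmas give (5). So for any $B$ strictly below the right-hand side of (5), some $K_N$ admits no monotone algorithm with guarantee $B$. Note that $\|z_v\|_q\le\|c\|_q+1$, and that scaling a decision set scales all guarantees by the same factor.

For Part 1, take $p=2$ and $b_n=c_n=4^{-n}\binom{2n}n$. These are the Taylor coefficients of $(1-z)^{-1/2}$, and $b_n/b_{n-1}=1-\frac1{2n}$, so (4) holds. This is the known square-root factorization of the triangular all-ones matrix [8], whose factorization norm grows as $\ln T/\pi$ [14]. Since $c_n^2\le1/(\pi n)$ for $n\ge1$, we have $\pi\|c\|_2^2\le\ln T+1+\pi$. Therefore
$$\pi(\|b\|_2+4)(\|c\|_2+1)\le\pi(\|c\|_2+2.5)^2<(\sqrt{\ln T}+7)^2.$$
Dividing $K_N$ by $\|c\|_2+1$ proves the claim.

For Part 2, take $p=\ln T$, $b=(1,\dots,1)$ and $c=(1,0,\dots,0)$. Then $\|b\|_p<3$, so some $K_N$ forces $B\ge(T-1)/7$. The function $f(w)=\frac{p-1}2\|w\|_q^2$ is $1$-strongly convex with respect to $\|\cdot\|_q$ [2], and it is at most $2\ln T$ on $K_N$. Multiply $K_N$ by $\sqrt{S/(2\ln T)}$ and use $7\sqrt2<10$. ∎

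## 5 Fixed Dimension

The dimension in Theorem 2 comes from a limiting argument, and we have no useful estimate of it. For regret bounds of the form proved in [16], there is an explicit obstruction in every dimension. Its proof is in Appendix D.

**Theorem 3 (Lower Bound on the Simplex).** *Let $1\le p\le\infty$. Suppose a monotone algorithm on the probability simplex in $\mathbb R^d$ satisfies $\operatorname{Regret}_T\le C\sqrt{\sum_{t=1}^T\|\ell_t\|_p^2}$ for all $T$ and all losses. Then $C\ge\sqrt{d-1}$.*

In comparison, AdaFTRL and SOLO FTRL achieve $C=O(1)$ for $p=2$ and $C=O(\sqrt{\ln d})$ for $p=\infty$. For bounds in terms of the largest loss, the following remains open.

> *What is the best guarantee of a monotone algorithm on the probability simplex, as a joint function of $T$ and $d$?*

## A Proofs for Preliminaries

Smooth strategy-proof rules are known to split into single-voter terms [3]. The following local statement needs no smoothness.

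**Lemma 6 (Additivity).** *Let $F(\theta,\phi)$ be a strategy-proof rule for two voters. Let $I,J$ be compact intervals such that $\theta-\phi\notin\pi\mathbb Z$ for all $(\theta,\phi)\in I\times J$. Then for $\theta,\theta'\in I$, the difference $F(\theta,\phi)-F(\theta',\phi)$ does not depend on $\phi\in J$.*

*Proof.* Let $\theta_0,\phi_0$ be the left endpoints of $I,J$. For fixed $\phi$, the function
$$\theta\mapsto\langle x(\theta),F(\theta,\phi)\rangle=\max_a\langle x(\theta),F(a,\phi)\rangle$$
is Lipschitz. Wherever it is differentiable, its derivative is $\langle x'(\theta),F(\theta,\phi)\rangle$. Integrating gives
$$\langle x(\theta),F(\theta,\phi)-F(\theta_0,\phi)\rangle=\int_{\theta_0}^\theta\langle x'(a),F(a,\phi)-F(\theta_0,\phi)\rangle\,da .$$
Put $E(\theta,\phi)=F(\theta,\phi)-F(\theta_0,\phi)-F(\theta,\phi_0)+F(\theta_0,\phi_0)$. The identity above and its analogue for the second voter yield
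$$\langle x(\theta),E(\theta,\phi)\rangle=\int_{\theta_0}^\theta\langle x'(a),E(a,\phi)\rangle\,da,\qquad\langle x(\phi),E(\theta,\phi)\rangle=\int_{\phi_0}^\phi\langle x'(a),E(\theta,a)\rangle\,da .$$
The vectors $x(\theta),x(\phi)$ are linearly independent on the compact set $I\times J$. So there is $\kappa>0$ such that $\|y\|_2\le\kappa(|\langle x(\theta),y\rangle|+|\langle x(\phi),y\rangle|)$ for all $y$ and all $(\theta,\phi)\in I\times J$. Let
$$\mu=\sup_{I\times J}\ \exp\big(-4\kappa(\theta-\theta_0+\phi-\phi_0)\big)\,\|E(\theta,\phi)\|_2<\infty .$$
The two integral identities imply $\mu\le\kappa\big(\frac\mu{4\kappa}+\frac\mu{4\kappa}\big)=\mu/2$. Hence $E=0$. ∎

*Proof of Proposition 2.* Let $\eta>0$ be small. Constants in $O(\eta)$ may depend on $n$. Since $\Delta$ is bounded, strategy-proofness implies:

$(*)$ A voter who reports an angle within $O(\eta)$ of $\theta$ maximizes $\langle x(\theta),F\rangle$ over her reports, up to $O(\eta)$.

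Define three profiles, each strictly decreasing in $s$:
$$\xi_s=(n+1-s)\eta,\qquad\zeta_s=\frac\pi2-s\eta,\qquad\chi_s=\frac{3\pi}2+(n-s)\eta .$$
Let $\psi_s(\theta)=F_1(\pi,\dots,\pi,\theta,\chi_{s+1},\dots,\chi_n)$, with $\theta$ in position $s$.

For $r>s$, the intervals $[\chi_s,2\pi-\eta]$ and $[\pi,\chi_r]$ are disjoint modulo $\pi$. By Lemma 6, moving the voters $r>s$ to $\pi$ one at a time does not change the difference $\psi_s(2\pi-\eta)-\psi_s(\chi_s)$. Once all other voters report $\pi$, we have $0\le F_1\le\alpha_s$ whatever voter $s$ reports. Thus
$$\alpha_s\ge\psi_s(2\pi-\eta)-\psi_s(\chi_s).$$
By $(*)$, $\psi_s(2\pi-\eta)\ge\psi_s(\xi_s)-O(\eta)$. Also $\psi_s(\pi)\le\psi_s(\zeta_s)$, because the report $\pi$ minimizes $F_1$. Therefore
$$\alpha_s\ge\big[\psi_s(\xi_s)-\psi_s(\zeta_s)\big]-\big[\psi_s(\chi_s)-\psi_s(\pi)\big]-O(\eta). \tag{6}$$

Summed over $s$, the second bracket telescopes to $F_1(\chi)-F_1(\pi,\dots,\pi)\le F_1(\chi)$.

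For the first bracket, $[\xi_s,\zeta_s]$ is disjoint modulo $\pi$ from $[\zeta_r,\pi]$ when $r<s$, and from $[\chi_r,2\pi+\xi_r]$ when $r>s$. By Lemma 6, the bracket equals
$$F_1(\zeta_1,\dots,\zeta_{s-1},\xi_s,\dots,\xi_n)-F_1(\zeta_1,\dots,\zeta_s,\xi_{s+1},\dots,\xi_n),$$
which also telescopes. Summing (6), we obtain
$$\sum_s\alpha_s\ge F_1(\xi)-F_1(\zeta)-F_1(\chi)-O(\eta).$$

Finally, start from the unanimous profiles at $0$, $\pi/2$ and $3\pi/2$, and change one voter at a time. By $(*)$,
$$F_1(\xi)\ge1-\delta(0)-O(\eta),\quad F_2(\zeta)\ge1-\delta(\tfrac\pi2)-O(\eta),\quad-F_2(\chi)\ge1-\delta(\tfrac{3\pi}2)-O(\eta).$$
Use $F_1\le1-|F_2|$ at $\zeta$ and $\chi$, and let $\eta\to0$. ∎

## B Proofs for Harmonic FTL

*Proof of Corollary 1.* Suppose epoch $i$ has window $M_i$ and normalizer $H_i$, and contains $T_i$ of the first $T$ rounds. The total regret is at most the sum of the regrets of the epochs. Since $\sqrt{(T_i+2M_i)T_i}\le T_i+M_i$, Theorem 1 bounds the $i$-th term by
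$$\frac{\pi\rho\,G(T_i+M_i)}{H_i}\qquad\text{or}\qquad G(T_i+M_i)\sqrt{\frac{12S}{H_i}}.$$
The epochs with $2^i\le T/\ln^2T$ have $H_i\ge1/2$ and $\sum(T_i+M_i)=O(T/\ln^2T)$, so their contribution is of lower order. The other epochs have $H_i\ge(1-o(1))\ln T$ and $\sum(T_i+M_i)\le(1+o(1))T$. ∎

## C Limits

We use two standard averaging operations. A *Banach limit* $\operatorname{LIM}$ is a positive, shift-invariant linear functional on bounded sequences that extends the ordinary limit. An *invariant mean* on the multiplicative group $(0,\infty)$ is a positive linear functional on bounded functions that fixes constants and is invariant under dilations. It exists because the group is abelian. Both operations preserve non-strict linear inequalities.

*Proof of Lemma 3.* Fix $N$. For each $\lambda>0$, the algorithm $\ell\mapsto w_t(\lambda\ell)$ is monotone and has guarantee $B$. Both properties are systems of linear inequalities in the decisions, as is membership in $K_N$. The invariant mean over $\lambda$ is therefore a monotone scale-free algorithm on $K_N$ with guarantee $B$.

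Each permutation $\sigma$ of the $N$ letters induces a permutation of the coordinates that preserves $K_N$ and the norms. Averaging $\sigma^{-1}w_t(\sigma\ell)$ over $\sigma$ keeps the properties above and makes the algorithm equivariant. On a history of multiples of $e_v$, the value $w_t(v)$ then depends only on the coefficients. The $N-T$ letters outside $v$ have equal coordinates, so each of these is at most $\|c\|_1/(N-T)$.

A history of finitely supported vectors is admissible for all large $N$. Taking $\operatorname{LIM}_N$ coordinatewise gives (a)–(d). ∎

## D Lower Bound Proofs

*Proof of Lemma 4.* Fix distinct words $v,v',v''$ and let $\Pi w=(w(v),\,w(v')-w(v''))$. By (b), $\Pi w_t\in\Delta$. For $y\in\mathbb R^2$, let $g(y)=-y_1e_v-y_2(e_{v'}-e_{v''})$, so that $\langle g(y),w\rangle=-\langle y,\Pi w\rangle$.

Fix $t\ge2$ and put $n=t-1$. For $x_1,\dots,x_n\in\mathbb R^2$, define
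$$F(x_1,\dots,x_n)=\operatorname{LIM}_{i_n}\cdots\operatorname{LIM}_{i_1}\ \Pi w_t\big(2^{-i_1}g(x_1),\dots,2^{-i_n}g(x_n)\big),$$
where the limit in $i_1$ is taken first.

We first show that $F$ is strategy-proof. By shift invariance, halving one argument does not change $F$. Suppose the profiles $x,x'$ differ only in position $s$. Monotonicity, applied to the reports $x_s$ and $2^{-m}x'_s$, gives
$$\langle x_s-2^{-m}x'_s,\;F(x)-F(x')\rangle\ge0\qquad\text{for all }m\ge0.$$
Letting $m\to\infty$ shows that $F$, restricted to unit vectors, is a strategy-proof voting rule.

Next we bound its guaranteed shares. The share $\alpha_s$ is the iterated limit of
$$\varphi_t(2^{-i_1},\dots,2^{-i_{s-1}},-2^{-i_s},2^{-i_{s+1}},\dots,2^{-i_n}).$$
By scale invariance and monotonicity, this is at most $\sup_\tau\varphi_t(\tau,\dots,\tau,-1,\Lambda,\dots,\Lambda)$ with $\Lambda=\min_{r>s}2^{i_s-i_r}$. This bound does not involve $i_1,\dots,i_{s-1}$, and it converges to $\alpha_{t,s}$ as $i_s\to\infty$. (For $s=n$ it equals $\alpha_{t,s}$.) Hence $\alpha_s\le\alpha_{t,s}$.

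It remains to bound the errors $\delta(\theta)$ for $\theta\in\{0,\pi/2,3\pi/2\}$. Run the algorithm on the constant loss sequence $g(x(\theta))$, and let $\delta_t(\theta)=1-\langle x(\theta),\Pi w_t\rangle\ge0$. This is the regret in round $t$ against $z_v$, $z_{v'}$ or $z_{v''}$, respectively. By (c),
$$\sum_{t=1}^T\big(\delta_t(0)+\delta_t(\pi/2)+\delta_t(3\pi/2)\big)\le(1+2\cdot2^{1/p})B\le4B .$$
In the histories defining $F(x(\theta),\dots,x(\theta))$, lower all factors $2^{-i_r}$ to their minimum. By Part 1 of Proposition 1, this cannot increase $\langle x(\theta),\Pi w_t\rangle$. By scale invariance, the resulting value is $1-\delta_t(\theta)$. So $\delta(\theta)\le\delta_t(\theta)$, and Proposition 2 gives
$$\sum_{s<t}\alpha_{t,s}\ge1-\delta_t(0)-\delta_t(\pi/2)-\delta_t(3\pi/2).$$
Sum over $t=2,\dots,T$. ∎

*Proof of Lemma 5.* For $1\le t\le T$, define
$$v^t=(t,t+1,\dots,t+T-1),\qquad h_t=\sum_{j=1}^{t-1}b_{t-1-j}e_j,\qquad\ell_t=h_t-\epsilon_te_{v^t},$$
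where $\epsilon_t\in(0,1)$ will be chosen below. By (4), for $s<t$ we have $\langle h_t,z_{v^s}\rangle=\sum_{j=s}^{t-1}b_{t-1-j}c_{j-s}=1$. Also $\langle h_t,z_v\rangle\ge0$ for every word $v$. By (b),
$$\langle h_t,w_t\rangle\ge\sum_{s<t}w_t(v^s). \tag{7}$$

**Choice of rewards.** Fix $\eta\in(0,1)$ and let $\Lambda=(1+\|b\|_\infty\|c\|_1)/\eta$. Any two decisions $w,w'$ then satisfy $|\langle\ell_r,w-w'\rangle|\le\eta\Lambda$ for every $r$.

Set $\epsilon_T=\eta$ and proceed backwards. Given $\epsilon_s$, choose $\tau_s\in(0,\epsilon_s]$ so small that
$$\varphi_t(2\tau_s,\dots,2\tau_s,-\epsilon_s/2,\Lambda,\dots,\Lambda)\ge\alpha_{t,s}-\eta\qquad\text{for all }s<t\le T, \tag{8}$$
where $-\epsilon_s/2$ is in position $s$. This is possible by the definition of $\alpha_{t,s}$, since $\varphi_t$ is non-increasing and scale invariant. Then set $\epsilon_{s-1}=\eta\tau_s$. In particular, $\epsilon_r\le\eta\tau_s$ for all $r<s$.

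We claim that on the sequence $\ell$,
$$w_t(v^s)\ge\alpha_{t,s}-T\eta\qquad\text{for all }s<t. \tag{9}$$
Fix $s<t$, and write $e=e_{v^s}$ and $\tau=\tau_s$. Start from the history of length $t-1$ whose round $r$ is
$$(1+2^{-r})\tau e\quad(r<s),\qquad(2^{-s}\tau-\epsilon_s)e\quad(r=s),\qquad\Lambda e\quad(r>s).$$
By (8) and monotonicity, the decision on this history has $v^s$-coordinate at least $\alpha_{t,s}-\eta$. We transform the history into $(\ell_1,\dots,\ell_{t-1})$ in two stages.

**Stage 1.** Let $y_r=2^rh_r-\tau e$. For $r=s,s-1,\dots,1$, add $2^{-r}y_r$ to round $r$. Let $w^{(r)}$ be the decision after this step, and let $w^{(s+1)}$ be the initial decision.

Monotonicity gives $\langle y_r,w^{(r)}\rangle\le\langle y_r,w^{(r+1)}\rangle$. By (4), $y_r\le y_{r+1}$ coordinatewise, and decisions are non-negative. Chaining these inequalities yields
$$\langle y_1,w^{(1)}\rangle\le\langle y_s,w^{(s+1)}\rangle .$$
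The left side is $-\tau w^{(1)}(v^s)$, since $h_1=0$. The right side is $-\tau w^{(s+1)}(v^s)$ by (d), since $h_s$ is supported on letters that do not occur in $v^s$. So the $v^s$-coordinate has not decreased. Round $s$ now equals $\ell_s$, and each round $r<s$ equals $h_r+\tau e$.

**Stage 2.** Replace each round $r\ne s$ by $\ell_r$, one at a time. Let $w,w'$ be the decisions before and after a replacement.

If $r<s$, the loss changes by $-\tau e-\epsilon_re_{v^r}$. Monotonicity gives $\tau\big(w'(v^s)-w(v^s)\big)\ge-\epsilon_r\ge-\eta\tau$.

If $r>s$, the loss changes by $\ell_r-\Lambda e$. Monotonicity gives $\Lambda\big(w'(v^s)-w(v^s)\big)\ge\langle\ell_r,w'-w\rangle\ge-\eta\Lambda$.

Each replacement thus lowers the coordinate by at most $\eta$, which proves (9).

**Conclusion.** The vertex of the word $(2T,\dots,3T-1)$ has loss zero in every round. By (7), (9) and (c),
$$\sum_{s<t\le T}\alpha_{t,s}-T^3\eta\le\sum_{t=1}^T\langle\ell_t,w_t\rangle\le B(\|b\|_p+\eta).$$
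Let $\eta\to0$. ∎

*Proof of Theorem 3.* Fix $\eta\in(0,1)$ and $i<d$. Let $A=\{1,\dots,i-1\}$ and write $w(A)=\sum_{j\in A}w(j)$. Consider any history $\ell_1,\dots,\ell_n$ supported on $A$. We claim that it can be extended by losses supported on $A\cup\{i\}$ so that:

- the added losses have total squared norm at most $\eta$;
- the algorithm's total loss on them is at least $-\eta$;
- the next decision satisfies $w(i)\ge1-\eta$.

Take parameters $\tau,\Lambda>0$ and $m\in\mathbb N$, and let $y=\Lambda\mathbf 1_A-\eta e_i$. For $0\le r\le n$, consider the sequence consisting of $\ell_1,\dots,\ell_r$, then $n-r$ copies of $\tau e_i$, then $m$ copies of $y/m$. Let $\bar w^r$ be the average of the decisions in its last $m$ rounds. The regret bound against $e_i$ gives
$$\Lambda\bar w^r(A)+\eta\big(1-\bar w^r(i)\big)\le(C+2)\Big(\sum_{s\le r}\|\ell_s\|_p+n\tau\Big)+\frac{C\|y\|_p}{\sqrt m}. \tag{10}$$
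The sequences for $r-1$ and $r$ differ only in round $r$, so monotonicity gives
$$\bar w^r(i)\ge\bar w^{r-1}(i)-\frac{\|\ell_r\|_\infty}\tau\big(\bar w^r(A)+\bar w^{r-1}(A)\big). \tag{11}$$

Choose $\tau$ small, then $\Lambda$ large, then $m$ large. By (10), this makes $\bar w^0(i)$ arbitrarily close to one and every $\bar w^r(A)/\tau$ arbitrarily small. By (11), we can therefore ensure $\bar w^n(i)\ge1-\eta$, and also $\|y\|_p^2/m\le\eta$. Some decision in the last $m$ rounds of the sequence for $r=n$ has $w(i)\ge1-\eta$. Cutting the sequence just before that round proves the claim.

For $i=1,\dots,d-1$ in turn, apply the claim and then present the loss $e_i$. The vertex $e_d$ has zero loss throughout, so
$$(d-1)(1-2\eta)\le C\sqrt{(d-1)(1+\eta)}.$$
Let $\eta\to0$. ∎
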